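# Electricity Pooling Markets with Hidden Ownership: Smooth Taxes Against Large Firms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the pooling mechanism of Rasouli and Teneketzis, each of $N$ producers bids a quantity and a price, and is paid the price named by another producer. We ask what can be achieved when several producers may secretly belong to one firm. We keep their setting (inelastic demand, convex costs, pure Nash equilibrium), their messages, and their rule that a producer supplies the quantity it bids. The taxes are arbitrary.

We seek an equilibrium that gives least-cost dispatch at the marginal-cost price and from which no group of at most $s$ producers can gain, even with side payments. For $2\le s\le N$, we prove that $k$ times continuously differentiable taxes can achieve this for all costs if and only if
$$k+s<N.$$
When the inequality holds, we can also make every pure equilibrium competitive. For $s=N-1$ it suffices to pay the lowest price bid and add two simple penalties. With arbitrary finite-dimensional messages, an infinitely differentiable mechanism cannot secure even the least-cost dispatch against all pairs of producers.

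## I. Introduction

### A. Motivation

When demand is inelastic and capacity is tight, a firm that owns a few generators can have substantial market power [3]. Rasouli and Teneketzis [1], [2] address this problem by taking each producer's price out of its own hands, in the manner of Hurwicz [4] and Walker [5]. In their mechanism for an inelastic demand $D_0$, producer $i$ bids a quantity $e_i$ and a price $p_i$, and receives
$$t_i=p_{i+1}e_i-(p_i-p_{i+1})^2-2p_i\zeta^2,\qquad \zeta=\Big|D_0-\sum_j e_j\Big|, \tag{1}$$
with $p_{N+1}=p_1$. Apart from a trivial equilibrium with no production, every Nash equilibrium (NE) gives least-cost dispatch at a market-clearing price.

This design relies on producers $i$ and $i+1$ being rivals. If they have a common owner, or a private profit-sharing contract, the owner names its own price. The independent system operator (ISO) may be unaware of such links. Can it change the tax (1), keeping the same bids, so that the links do not matter? We show that the answer depends on how many derivatives the tax has, and we find the exact dependence.

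The closest earlier work concerns direct mechanisms. Green and Laffont [6] show the conflict between efficiency and coalition incentives. Schummer [7] proves that, on smoothly connected domains, immunity to two-person bribes makes each agent's payoff constant in the others' reports. Our lower bounds start from the same idea. In an indirect mechanism, however, the equilibria need not be connected to one another, and our construction shows that constancy can then fail.

Schmeidler [8] and Tian [9] implement Walrasian or constrained Walrasian allocations of exchange economies in both Nash and strong Nash equilibrium. Tian's mechanism is continuous and allows unknown coalition patterns. Dubey [10] shows that equilibria of generic smooth games are inefficient, but a designer is free to choose a non-generic game. For electricity auctions, Karaca et al. [11] deter shill bidding and collusion among losing bidders. We know of no earlier result that determines the order of differentiability compatible with a given coalition size.

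### B. Contributions of the paper

We use pure NE, as in [2], and ask for one message profile that is an equilibrium under every possible ownership. Our results are the following.

1. **A sharp threshold.** With the bids and the dispatch rule of [2], and for $2\le s\le N$, taxes of class $C^k$ can sustain the competitive allocation against all firms of at most $s$ producers exactly when $k+s<N$ (Theorem VI.2). Beyond the threshold, along a family of quadratic costs with fixed optimal dispatch, the sustainable prices have measure zero. We give the sharp bound on their Hausdorff dimension (Theorem VI.1).
2. **A simple mechanism with a kink.** Paying the lowest bid, with two penalties, gives exactly the competitive allocations under every ownership other than monopoly. There is no trivial equilibrium (Theorem V.2).
3. **Arbitrary finite-dimensional messages.** A $C^\infty$ mechanism can succeed exactly when the ISO can name, for each producer, another producer that is certainly not in its firm. Otherwise even the optimal dispatch is unattainable, whatever the payments (Theorem VI.3).

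The impossibility proofs build on Morse [12] and Sard [13]. The construction combines Whitney's idea of a function that is not constant on its critical set [14] with Reed–Solomon codes [15].

### C. Organization

Sections II–IV give the model, the objective and the centralized problem. Section V presents the mechanisms, and Section VI shows that their smoothness cannot be improved. Section VII discusses limitations and open problems. Appendix A contains two lemmas from analysis, Appendix B the proofs, and Appendix C an example.

## II. The Model

The market has an ISO, a set $I=\{1,\dots,N\}$ of producers with $N\ge2$, and passive consumers. We assume the following.

**(A1)** Producer $i$ has a capacity $x_i>0$ known to the ISO.

**(A2)** Demand is a known constant with $0<D_0<\sum_i x_i$. Consumers send no messages and pay $\sum_i t_i$.

**(A3)** The cost $C_i$ is differentiable, strictly increasing and strictly convex on $[0,x_i]$, with $C_i(0)=0$. The ISO does not know it, and every such cost may occur.

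**(A4)** Producer $i$ has utility $u_i=t_i-C_i(e_i)$.

**(A5)** The producers are partitioned into *firms*. A firm $F$ chooses the messages of its members and maximizes $u_F=\sum_{i\in F}u_i$.

**(A6)** The ISO knows only a family $\mathcal F$ of possible firms. It contains all singletons and is closed under taking nonempty subsets.

**(A7)** There are no transmission constraints.

Only (A5) and (A6) are substantial additions to [2]. They cover common ownership as well as cartels with side payments. We write $\mathcal F_s$ for the family of all nonempty sets of at most $s$ producers.

## III. Objective and Method of Approach

A mechanism consists of message spaces $\mathcal M_i$ and an outcome function $m\mapsto(e,t)$ with $0\le e_i\le x_i$. We call it a *price–quantity mechanism* if, as in [2], producer $i$ sends $(e_i,p_i)\in[0,x_i]\times\mathbb R_+$ and is dispatched at $e_i$. Such a mechanism is *of class $C^k$* if its taxes $t_i(e,p)$ are $C^k$ on a neighborhood of the message space.

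Given a partition into firms, an NE is a pure message profile from which no firm gains by deviating. Borrowing a term from [16], we call a profile *$\mathcal F$-resilient* if no $F\in\mathcal F$ can increase $u_F$ by changing $m_F$. The ISO aims at the competitive allocations, defined in Section IV.

**Definition III.1.** A mechanism is *$\mathcal F$-proof* if the following hold for every cost profile.

- **(R1)** Every competitive allocation is the outcome of an $\mathcal F$-resilient profile.
- **(R2)** For every partition of $I$ into firms from $\mathcal F$, every NE has a competitive outcome.

We write *$s$-resilient* and *$s$-proof* when $\mathcal F=\mathcal F_s$.

Requirement (R1) uses one profile for all firms because ownership is hidden. Suppose the competitive allocation is unique and is produced by $m$. If $F$ forms in secret, the others continue to send $m_{-F}$. If the best reply of $F$ is to leave the outcome competitive, then it earns exactly what $m_F$ earns. So $m_F$ must already be a best reply.

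Our constructions satisfy both (R1) and (R2). Our impossibility proofs use only (R1), and only for quadratic costs.

## IV. The Centralized Problem

An informed ISO would solve
$$\min\ \sum_iC_i(e_i)\quad\text{subject to}\quad 0\le e_i\le x_i,\quad \sum_ie_i\ge D_0 .$$
The solution $e^*$ is unique and satisfies $\sum_ie_i^*=D_0$. By the Karush–Kuhn–Tucker conditions, a dispatch $e$ with $\sum_i e_i=D_0$ equals $e^*$ if and only if there is a $\lambda\ge0$ such that
$$e_i\ \text{ maximizes }\ \lambda y-C_i(y)\ \text{ over } y\in[0,x_i],\quad\text{for every } i. \tag{2}$$
We call such a $\lambda$ a *clearing price*, and $(e^*,\lambda e^*)$ a *competitive allocation*.

These allocations have the four features sought in [2]. They are individually rational by (2), and budget balanced by (A2). The price equals the marginal cost of every producer with $0<e_i^*<x_i$, and the dispatch is optimal.

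For the lower bounds, let $E=\{\bar e: 0<\bar e_i<x_i,\ \sum_i\bar e_i=D_0\}$. For $\bar e\in E$ and $\lambda>\max_ix_i$, the *test profile* $(\bar e,\lambda)$ is
$$C_i(y)=(\lambda-\bar e_i)y+y^2/2,\qquad i\in I. \tag{3}$$
Its only competitive allocation is $(\bar e,\lambda\bar e)$.

## V. The Mechanisms for Hidden Ownership

### A. Specification of the Mechanisms

Both mechanisms are price–quantity mechanisms, with $\zeta$ as in (1).

**The lowest-bid mechanism.** Put $\underline p=\min_jp_j$ and
$$t_i=\underline p\,e_i-(p_i-\underline p)^2-\frac{\zeta^2}{1+p_i}. \tag{4}$$

**The coded mechanism.** Fix integers $k\ge0$ and $s\ge1$ with $n:=N-s>k$. Choose a prime $Q$ with $Q\ge N$ and $Q>2^k$, and put $B=2Q$ and $R=Q^n$.

Let $\mathcal W\subset\{0,\dots,Q-1\}^N$ consist of the words $(f(1),\dots,f(N))$, where $f$ is a polynomial of degree less than $n$ modulo $Q$. There are $R$ words, and two words that agree in $n$ positions are equal. Fix a bijection $\nu:\mathcal W\to\{0,\dots,R-1\}$.

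Choose $C^\infty$ functions from $\mathbb R$ to $[0,1]$ as follows.

- The functions $\sigma_0,\dots,\sigma_{Q-1}$ have period $1$ and disjoint supports, and $\sigma_b=1$ on $[2b/B,(2b+1)/B]$.
- The function $\beta$ equals $1$ on $[0,1-1/B]$. Its support is compact and has disjoint integer translates.

For $z\in\mathbb R^N$ define
$$G(z)=\sum_{c\in\mathcal W}\nu(c)\prod_{i}\sigma_{c_i}(z_i),$$
$$P(z)=\sum_{a=0}^\infty a\prod_i\beta(z_i-a)+\sum_{l=1}^\infty R^{-l}G(B^{l-1}z). \tag{5}$$
The taxes are
$$t_i=P(z)\,e_i-\frac{\zeta^2}{1+p_i},\qquad z_j=p_j\sin^2p_j. \tag{6}$$

### B. Interpretation of the Mechanisms

In (4), any producer outside a firm can stop that firm from raising the price. The last term also differs from its counterpart in (1). There, an imbalance pushes bids down until they stop at zero, which creates the trivial equilibrium. Here it pushes them up, and there is no point at which they stop.

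The function $P$ is a differentiable substitute for the minimum. To announce a price, the producers write it in base $R$ and replace each digit by its word in $\mathcal W$. Each producer then reports its own letters as the base-$B$ digits of a single number $z_i$. A firm of at most $s$ producers leaves $n$ letters of each word untouched, so it cannot turn one word into another. It can only spoil a word, and that cannot raise the price.

The $l$-th digit contributes at most order $R^{-l}$ to the price and is read at scale $B^{-l}$. So $k$ derivatives exist when $B^k<R$, which for large $Q$ means $k<n$.

The substitution $z_j=p_j\sin^2p_j$ lets a producer repeat its announcement with an arbitrarily large $p_j$. This rules out imbalance at equilibrium, much as an integer game does [17].

### C. Properties of the Mechanisms

We first record that (1) fails even when the ownership is known to all producers.

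**Proposition V.1.** *Let $N\ge3$. Suppose producers 1 and 2 form a firm and the others are independent. If $e_1^*>0$, then no NE of (1) has dispatch $e^*$.*

**Theorem V.2** (LOWEST BID). *For every partition into at least two firms, the NE of (4) are exactly the profiles with $e=e^*$ and $p_1=\dots=p_N=\lambda$, where $\lambda$ is a clearing price. In particular, (4) is $(N-1)$-proof. At such a profile, every deviation by a set $F\ne I$ with $\sum_{i\in F}e_i^*>0$ strictly lowers $u_F$.*

**Lemma V.3.** *The function $P$ in (5) is nonnegative and of class $C^k$. For every $\lambda\ge0$ there is a $z\in\mathbb R_+^N$ such that $P(z)=\lambda$, and $P(z')\le\lambda$ whenever $z'$ differs from $z$ in at most $s$ coordinates.*

**Theorem V.4** (CODED PRICE). *If $k+s<N$, the mechanism (6) is of class $C^k$ and is $s$-proof.*

## VI. Limits on Smoothness

### A. Price–Quantity Mechanisms

Fix $\bar e\in E$, a bound $s$, and a price–quantity mechanism. Let $\Lambda$ be the set of $\lambda>\max_i x_i$ for which, under the test profile $(\bar e,\lambda)$, some $s$-resilient profile has the competitive outcome.

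**Theorem VI.1** (SUSTAINABLE PRICES). *Let $2\le s<N$ and $k\ge1$. If the mechanism is of class $C^k$, then $\Lambda$ has zero $(N-s)/k$-dimensional Hausdorff measure. When $k\ge N-s$, there are $C^k$ mechanisms for which the Hausdorff dimension of $\Lambda$ is arbitrarily close to $(N-s)/k$.*

Together with Theorem V.4, this gives our main result.

**Theorem VI.2** (THRESHOLD). *Let $2\le s\le N$ and $k\ge0$. An $s$-proof price–quantity mechanism of class $C^k$ exists if and only if $k+s<N$. If $k+s\ge N$, then even (R1) cannot hold.*

Thus a kink, or some other failure of $C^1$ smoothness, is unavoidable against firms of size $N-1\ge2$. Each further derivative lowers the admissible firm size by one.

### B. Arbitrary Messages

We call a mechanism *regular* in either of two cases.

- **(a)** Each $\mathcal M_i$ is a countable union of finite-dimensional smooth manifolds without boundary, and the outcome function is $C^\infty$ on each product of these manifolds.
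- **(b)** Each $\mathcal M_i$ is a convex polyhedron, and the outcome function is semialgebraic and is $C^1$ on each product of relatively open faces.

Case (a) allows discrete messages and bounds on messages, and includes (1). Case (b) includes continuously differentiable piecewise polynomial rules with finitely many semialgebraic pieces. Neither case requires that producers choose their own dispatch.

**Theorem VI.3** (WHAT THE ISO MUST KNOW). *A regular $\mathcal F$-proof mechanism exists if and only if, for every producer $j$, there is a producer $\rho(j)$ with $\{j,\rho(j)\}\notin\mathcal F$. More precisely:*

*(i) If the condition fails, then in any regular mechanism and for almost every test profile $(\bar e,\lambda)$, no $\mathcal F$-resilient profile has the optimal dispatch, whatever its payments.*

*(ii) If the condition holds, there is an $\mathcal F$-proof price–quantity mechanism with real-analytic taxes.*

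In case (a), $C^\infty$ cannot be replaced by any fixed finite order.

**Corollary VI.4.** *Let $1\le s<N$, and let each producer bid a quantity and $q$ nonnegative numbers. An $s$-proof mechanism with $C^k$ taxes exists whenever $k<q(N-s)$.*

## VII. Conclusion and Reflections

With one price bid per producer, $k$ derivatives of the tax and protection against firms of size $s\ge2$ are compatible exactly when $k+s<N$. An ISO that wants infinitely smooth taxes must identify one true rival for each producer. An ISO that accepts the kink in (4) needs to know only that the market is not a monopoly.

The coded mechanism serves to show that the threshold is exact. It is too sensitive to small changes in bids to be a practical proposal. Both mechanisms use unbounded bids to remove unwanted equilibria, a device open to Jackson's criticism [18]. As in [2], demand need not be met off equilibrium. We have not studied mixed equilibria, incomplete information among the producers, or convergence to equilibrium.

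The impossibility results concern exact incentives at a continuum of prices. Keeping finitely many digits in (5) gives a $C^\infty$ rule that protects all prices on a fine grid. The results also do not cover equilibria that vary with an ownership known to all producers.

Two problems remain open. One is the exact threshold with $q\ge2$ bids, for which Corollary VI.4 gives only a sufficient condition. The other is the threshold for finite $k$ when optimal dispatch is required but marginal-cost payment is not.

## Appendix A. Two Lemmas from Analysis

A *modulus* is a nondecreasing function $\omega\ge0$ with $\omega(0+)=0$. The first lemma is a form of Morse's decomposition [12]. We prove it because we need its pieces to be graphs over sets of coordinates.

**Lemma A.1.** *Let $K$ be a finite set, $U\subset\mathbb R^K$ open, and $r\ge0$. Let $g$ be a vector-valued $C^r$ function on $U$ that vanishes on $A\subset U$. Then $A$ is a countable union of pieces $A'$ with the following property. There are a set $J\subset K$, a compact box $Y\subset\mathbb R^J$, a $C^1$ map $\gamma:Y\to U$ with $\gamma(y)_J=y$ and $A'\subset\gamma(Y)$, and a modulus $\omega$, such that*
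$$|g(\gamma(y))|\le\omega(|y-w_J|)\,|y-w_J|^r\qquad(w\in A',\ y\in Y). \tag{7}$$

*Proof.* We first note a consequence of (7). Suppose $h$ is $C^1$, and (7) holds with $Dh$ in place of $g$ and $r-1$ in place of $r$. We have $w=\gamma(w_J)$, the box $Y$ is convex, and $D\gamma$ is bounded. Integrating along the segment from $w_J$ to $y$ gives, with a new modulus,
$$|h(\gamma(y))-h(w)|\le\omega(|y-w_J|)\,|y-w_J|^{r}. \tag{8}$$

We now use induction on $r+|K|$. The case $K=\emptyset$ is trivial. If $r=0$, cover $U$ by countably many compact boxes, let $\gamma$ be the identity, and use uniform continuity.

Otherwise, let $A_0=\{w\in A:Dg(w)=0\}$. Apply the induction hypothesis to $Dg$ and $A_0$, and then (8) with $h=g$. This decomposes $A_0$.

At a point of $A\setminus A_0$, some component of $g$ has a nonzero derivative in some coordinate $i$. By the implicit function theorem, near that point $A$ lies in the image of a $C^r$ map $\eta$ into $U$, defined on an open subset of $\mathbb R^{K\setminus\{i\}}$, with $\eta(v)_{K\setminus\{i\}}=v$. Apply the induction hypothesis to $g\circ\eta$ and $\eta^{-1}(A)$, and compose the resulting maps with $\eta$. Countably many such neighborhoods cover $A\setminus A_0$. ∎

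**Lemma A.2.** *Let $f_1,f_2$ be $C^\infty$ functions on a smooth manifold, and let $\alpha$ be a $C^\infty$ one-form with $d\alpha=df_1\wedge df_2$. Then $(f_1,f_2)$ maps the zero set of $\alpha$ to a Lebesgue-null subset of $\mathbb R^2$.*

*Proof.* We use induction on the dimension. In dimension zero the image is countable. Otherwise, work in one of countably many charts and write $\alpha=\sum_b\alpha_b\,dy_b$.

At zeros of $\alpha$ where every $d\alpha_b$ vanishes, we have $d\alpha=0$, so $(f_1,f_2)$ has rank less than two. Sard's theorem [13] says that the critical values of a $C^\infty$ map form a null set, so these zeros have a null image.

Every other zero lies on one of the smooth hypersurfaces $\{\alpha_b=0,\ d\alpha_b\ne0\}$. The restrictions of $\alpha,f_1,f_2$ to that hypersurface satisfy the hypothesis, and the restricted form vanishes at the given point. The induction hypothesis applies. ∎

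## Appendix B. Proofs of the Results

**Proof of Proposition V.1.** Suppose an NE has dispatch $e^*$, so that $\zeta=0$. For $i\ge3$, the bid $p_i$ affects $u_i$ only through $-(p_i-p_{i+1})^2$. Hence $p_3=\dots=p_N=p_1$. The bid $p_1$ affects $u_1+u_2$ only through $-(p_1-p_2)^2$, so $p_1=p_2$.

If the firm now raises both bids by $\delta=e_1^*/2$, it gains $\delta e_1^*-\delta^2=(e_1^*)^2/4>0$. This is a contradiction. ∎

**Proof of Theorem V.2.** Let $e=e^*$, and let all bids equal a clearing price $\lambda$. After a deviation by $F\ne I$, the lowest bid satisfies $\underline p'\le\lambda$. By (2),
$$u_F'\le\sum_{i\in F}\big(\underline p'e_i'-C_i(e_i')\big)\le\sum_{i\in F}\big(\lambda e_i'-C_i(e_i')\big)\le u_F .$$
If equality holds, strict convexity gives $e_F'=e_F^*$. If also $\sum_{i\in F}e_i^*>0$, then $\underline p'=\lambda$. The terms $(p_i'-\underline p')^2$ must vanish too, so no message has changed.

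Conversely, consider an NE. Let $i$ be a lowest bidder, and raise $p_i$ by $\delta>0$. The minimum rises by an amount in $[0,\delta]$. No revenue falls, and no term $(p_j-\underline p)^2$ with $j\ne i$ increases. So the firm of $i$ gains at least
$$\frac{\zeta^2\,\delta}{(1+p_i)(1+p_i+\delta)}-\delta^2 .$$
This is positive for small $\delta$ unless $\zeta=0$. Hence $\zeta=0$. A bid above $\underline p$ could now be lowered to $\underline p$ with a strict gain, so all bids equal a common value $\lambda$.

Finally, suppose that some $e_i$ violates (2). Move it a fraction $\delta$ of the way to the maximizer. By concavity, $\lambda e_i-C_i(e_i)$ rises by at least a positive constant times $\delta$. The firm's imbalance penalties are $O(\delta^2)$, so the firm gains for small $\delta$. Therefore (2) holds, $e=e^*$, and $\lambda$ is a clearing price. ∎

**Proof of Lemma V.3.** The first sum in (5) is locally finite. The function $G$ is smooth and periodic in every variable, so its derivatives are bounded. Each derivative of order at most $k$ of the $l$-th term of the second sum is therefore uniformly $O((B^k/R)^l)$. Since
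$$B^k=2^kQ^k<Q^{k+1}\le Q^n=R,$$
the series converges in $C^k$. All terms are nonnegative.

Given $\lambda\ge0$, write $\lambda=a+\sum_{l\ge1}\nu(c^l)R^{-l}$ with $a=\lfloor\lambda\rfloor$ and $c^l\in\mathcal W$. Put
$$z_i=a+\sum_{l\ge1}2c_i^lB^{-l}.$$
Modulo 1, the number $B^{l-1}z_i$ equals $2c_i^l/B$ plus a nonnegative remainder of at most
$$\sum_{j\ge2}(B-2)B^{-j}=\frac{B-2}{B(B-1)}<\frac1B .$$
Hence $\sigma_b(B^{l-1}z_i)$ equals $1$ for $b=c_i^l$ and $0$ for all other $b$. The case $l=1$ also gives $0\le z_i-a\le1-1/B$. So $\beta(z_i-a')$ equals $1$ for $a'=a$ and $0$ for all other integers $a'$. It follows that $P(z)=\lambda$.

Now let $z'$ agree with $z$ on a set $H$ of $n\ge1$ coordinates. In the first sum of (5), every term with index other than $a$ has a zero factor at each $i\in H$. Any word $c\ne c^l$ differs from $c^l$ at some $i\in H$, so its term in $G(B^{l-1}z')$ vanishes. The remaining products lie in $[0,1]$. Therefore
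$$P(z')\le a+\sum_l\nu(c^l)R^{-l}=\lambda.\qquad∎$$

The next lemma serves for all the differentiable constructions.

**Lemma B.1.** *Let $P_1,\dots,P_N,\Phi$ be nonnegative functions on $\mathbb R_+^N$ such that $P_1=\dots=P_N$ wherever $\Phi=0$. Consider the taxes*
$$t_i=P_i(z)e_i-\frac{\zeta^2+\Phi(z)}{1+p_i},\qquad z_j=p_j\sin^2p_j .$$
*(i) For every partition into firms, every NE has a competitive outcome.*

*(ii) Let $\lambda$ be a clearing price. Suppose some $z\in\mathbb R_+^N$ has $\Phi(z)=0$ and $P_i(z)=\lambda$ for all $i$. Suppose also that $P_i(z')\le\lambda$ whenever $i\in F\in\mathcal F$ and $z'_{-F}=z_{-F}$. Then $(e^*,\lambda e^*)$ is the outcome of an $\mathcal F$-resilient profile.*

*Proof.* The function $p\sin^2p$ takes every nonnegative value at arbitrarily large $p$.

(i) If $\zeta^2+\Phi(z)>0$, any firm can raise one bid $p_i$ without changing $z_i$. This lowers one of its penalties and changes nothing else. Hence $\zeta=\Phi(z)=0$ at an NE, and all producers face one price $\lambda \ge 0$. The last paragraph of the proof of Theorem V.2 now gives (2).

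(ii) Take $e=e^*$ and bids that produce $z$. Since the penalties are nonnegative, a deviation by $F\in\mathcal F$ earns at most $\sum_{i\in F}(\lambda e_i'-C_i(e_i'))$. By (2), this is at most $u_F$. ∎

**Proof of Theorem V.4.** The taxes (6) are $C^k$ by Lemma V.3. Apply Lemma B.1 with $P_i=P$ and $\Phi=0$. Lemma V.3 supplies the point $z$ for every $\lambda$. ∎

**Proof of Theorem VI.1.** Put $n=N-s$ and $T_j(p)=t_j(\bar e,p)$. For each $\lambda\in\Lambda$, choose an $s$-resilient profile $(\bar e,p)$ with the competitive outcome. Let $Z$ be the set of chosen vectors $p$. Each $p\in Z$ determines its price $\lambda(p)$, because
$$T_j(p)=\lambda(p)\,\bar e_j\qquad\text{for all } j. \tag{9}$$
A change in price bids does not affect costs. So at $p\in Z$, no set $F$ of at most $s$ producers can increase $T_F=\sum_{j\in F}T_j$ by changing $p_F$.

*Step 1: all taxes are stationary on $Z$.* Partition $\mathbb R_+^N$ into the faces
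$$U_K=\{p: p_i>0 \text{ for } i\in K,\ p_i=0\text{ for }i\notin K\},\qquad K\subset I.$$
Fix $K$, regard $U_K$ as an open subset of $\mathbb R^K$, and let $A=Z\cap U_K$.

Take $i\in K$ and $j\ne i$. At every point of $A$, the incentives of $\{i\}$ give $\partial_iT_i=0$. Since $s\ge2$, the incentives of $\{i,j\}$ give $\partial_i(T_i+T_j)=0$. Thus $T=(T_1,\dots,T_N)$, restricted to $U_K$, has $DT=0$ on $A$.

Apply Lemma A.1 to $g=DT$ with $r=k-1$, and then (8) with $h=T$. This splits $A$ into countably many pieces $A'$, each with data $J,Y,\gamma,\omega$ such that
$$|T(\gamma(y))-T(w)|\le\omega(|y-w_J|)\,|y-w_J|^k\qquad(w\in A',\ y\in Y). \tag{10}$$

*Step 2: on each piece, at most $n$ bids control the price.* We claim that there are a set $H\subset J$ with $|H|\le n$ and a constant $L$ such that
$$|\lambda(p)-\lambda(w)|\le L\,\omega(|p_H-w_H|)\,|p_H-w_H|^k\qquad(p,w\in A'). \tag{11}$$

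If $|J|\le n$, take $H=J$. Then (11) follows from (9) and (10) with $y=p_J$.

If $|J|>n$, take any $H\subset J$ with $|H|=n$, and let $F=I\setminus H$. Then $|F|=s$. Given $p,w\in A'$, let $y$ agree with $p$ on $H$ and with $w$ on $J\setminus H$. Since $Y$ is a box, $y\in Y$, and $|y-w_J|=|p_H-w_H|$.

The bid vector $\gamma(y)$ agrees with $p$ outside $F$, so $F$ can deviate to it from $p$. Resilience and (10) give
$$T_F(p)\ \ge\ T_F(\gamma(y))\ \ge\ T_F(w)-N\,\omega(|p_H-w_H|)\,|p_H-w_H|^k .$$
The same inequality holds with $p$ and $w$ exchanged. By (9), $T_F=\lambda\sum_{j\in F}\bar e_j$ on $Z$, and this sum is positive. This proves (11).

*Step 3: covering.* The projection of $A'$ to $\mathbb R^H$ is bounded, so $O(\varepsilon^{-n})$ sets of diameter at most $\varepsilon$ cover it. By (11), $O(\varepsilon^{-n})$ sets of diameter at most $L\omega(\varepsilon)\varepsilon^k$ cover $\lambda(A')$. The sum of the $(n/k)$-th powers of these diameters is $O(\omega(\varepsilon)^{n/k})$, which tends to zero. The set $\Lambda$ is a countable union of sets $\lambda(A')$, so the first assertion follows.

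*Step 4: sharpness.* Let $k\ge n$. Use (5) and (6) with any prime $Q\ge N$, but replace the weights $R^{-l}$ by $V^{-l}$, where $V=2B^k>R$. The proof of Lemma V.3 shows that $P$ is $C^k$. It also supplies a point $z$ for every price
$$\lambda=a+\sum_{l\ge1}d_lV^{-l},\qquad a\in\mathbb Z_+,\quad d_l\in\{0,\dots,R-1\}.$$
By Lemma B.1(ii), those with $a>\max_ix_i$ lie in $\Lambda$. The numbers whose base-$V$ digits are restricted to $R$ values form a set of Hausdorff dimension
$$\frac{\log R}{\log V}=\frac{n\log Q}{k\log(2Q)+\log2}.$$
This tends to $n/k$ as $Q\to\infty$. ∎

**Proof of Theorem VI.2.** If $k+s<N$, use Theorem V.4. Suppose that $k+s\ge N$. Requirement (R1) would make $\Lambda$ the whole interval $(\max_ix_i,\infty)$.

If $s<N$, then $k\ge1$ and $(N-s)/k\le1$. By Theorem VI.1, $\Lambda$ has Lebesgue measure zero.

If $s=N$, every $\lambda\in\Lambda$ satisfies $\lambda D_0=\max_p\sum_it_i(\bar e,p)$. So $\Lambda$ has at most one element. ∎

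**Proof of Theorem VI.3.** (i) Relabel the producers so that $\{1,i\}\in\mathcal F$ for all $i$. Define $v=t_1-e_1^2/2$, a function of the messages alone. Under the test profile (3),
$$u_1=v-\theta e_1,\qquad \theta=\lambda-\bar e_1 .$$

Let $m$ be $\mathcal F$-resilient, and let $S$ be a product of manifolds or open faces that contains $m$. Along the $i$-th factor of $S$, the function $u_i$ is stationary at $m$, and so is $u_1+u_i$ when $i\ne1$. Hence $u_1$ is stationary along every factor. In other words, $(m,\theta)$ is a zero of the one-form
$$\alpha=dv-\theta\,de_1\qquad\text{on } S\times\mathbb R .$$
We claim that $(e_1,\theta)$ maps the zeros of $\alpha$ to a null subset of $\mathbb R^2$.

In case (a), $d\alpha=de_1\wedge d\theta$, so Lemma A.2 applies.

In case (b), the set
$$\{(m,\theta,v(m),e_1(m)):\alpha_{(m,\theta)}=0\}$$
is semialgebraic. Every semialgebraic set is a finite union of $C^\infty$ submanifolds [19, Prop. 2.9.10]. On each of these submanifolds, the coordinate functions $\theta,v,e_1$ are $C^\infty$. The form $dv-\theta\,de_1$ vanishes identically there, by the chain rule for the $C^1$ functions $v(m)$ and $e_1(m)$. Lemma A.2 applies to each submanifold, and the claim follows.

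There are countably many products $S$. So there is one null set of the plane, depending only on the mechanism, that contains $(e_1(m),\lambda-\bar e_1)$ for every test profile and every resilient $m$. If $m$ has the optimal dispatch, this point is $(\bar e_1,\lambda-\bar e_1)$. Since $N\ge2$, the affine map $(\bar e,\lambda)\mapsto(\bar e_1,\lambda-\bar e_1)$ has rank two on the set of test profiles. The preimage of a null set under it is therefore null.

(ii) Apply Lemma B.1 with
$$P_j(z)=z_{\rho(j)},\qquad \Phi(z)=\sum_i(z_i-z_1)^2,$$
and take $z=(\lambda,\dots,\lambda)$. Since $\mathcal F$ is closed under subsets, no $F\in\mathcal F$ contains both $j$ and $\rho(j)$. Thus no firm can change the price of any of its members. The taxes are real-analytic, so the mechanism is regular. ∎

**Proof of Corollary VI.4.** Transform each of the $qN$ bids by $p\mapsto p\sin^2p$. A firm controls at most $qs$ of the resulting coordinates. Since $k+qs<qN$, Lemma V.3 applies with $(qN,qs)$ in place of $(N,s)$. Use the resulting $P$ in (6), with the first bid of producer $i$ in the denominator. The proof of Lemma B.1 applies unchanged. ∎

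## Appendix C. Example of a Pool with Four Producers

Let $N=4$, $D_0=4$ and $x_i=1.3$, so that every producer is needed. Let
$$C_i(y)=\theta_iy+y^2/2,\qquad \theta=(4,\ 4.2,\ 4.4,\ 4.52).$$
Then $e^*=(1.28,\ 1.08,\ 0.88,\ 0.76)$ and $\lambda=5.28$.

Under (1), a firm that owns producers 1 and 2 gains $0.4096$ by raising both bids from $5.28$ to $5.92$. Under (4), bidding $e^*$ and $5.28$ is the unique NE for every ownership other than monopoly.

For a $C^1$ mechanism that resists pairs, take $Q=5$, $B=10$ and $R=25$. The words are the progressions $c_i=b_0+b_1i \pmod 5$ with $0\le b_0,b_1\le4$, and we set $\nu(c)=b_0+5b_1$. Since $5.28=5+7/25$, the first word is $(3,4,0,1)$ and all later words are zero. The producers announce
$$z=(5.6,\ 5.8,\ 5.0,\ 5.2).$$
Any two of these numbers determine the integer part and every word, so no pair can raise the price.

Three producers can raise it. The announcement $(5.8,\ 5.6,\ 5.4,\ 5.2)$ leaves $z_4$ unchanged and has first word $(4,3,2,1)$, which gives the price $5+20/25=5.8$. By Theorem VI.2, no $C^1$ price–quantity mechanism for this pool is 3-proof, and no $C^2$ one is 2-proof.
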